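\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Risk in the Detection of Correlated Databases}
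\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two databases, with $m$ and $n$ users, are either independent or share $k$ users through a hidden matching. We determine the exponent of the minimax risk of this testing problem up to universal constant factors, for all $k,m,n$ and for every law of a matched pair that has a density with respect to the product of its marginals. For Gaussian databases with $d$ features and correlation $\rho$, the exponent is given by an explicit one-dimensional integral, uniformly in all five parameters, and its order is attained in polynomial time. For fully matched databases, where earlier work located the detection thresholds, this gives the size of the risk at every point beyond them. For large $n$ the risk is doubly exponentially small in $d\rho^2$. We also obtain the Gaussian thresholds for very unbalanced databases and for sparse overlaps, two problems left open by Jiao, Wu and Xu. For general laws, which may vary with the sample size, we obtain necessary and sufficient conditions for weak and for strong detection without any moment assumption.
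\end{abstract}

\section{Introduction}

Suppose that two anonymized tables are released and we wish to know whether they describe the same people. Since the identifiers have been removed, we do not know which rows to compare. This question arises in record linkage, where it is called the broken sample problem \cite{DFG71,BH05}, and it precedes any attempt to align the tables \cite{CMK18,DCK19}.

In the standard model, each database has $n$ users with $d$ Gaussian features, and under the alternative the rows are $\rho$-correlated up to an unknown permutation. K and Nazer \cite{KN22} showed that thresholding the sum of all inner products has risk at most $2e^{-d\rho^2/60}$. Elimelech and Huleihel \cite{EH23}, whose paper is our starting point, proved that weak detection is impossible if $d\rho^2\to0$. They ruled out strong detection for $d\rho^2\le1-\Omega(1)$ when $d\to\infty$, and for $\rho^2$ below an explicit constant when $d$ is fixed. After further progress in \cite{PH23,EH24}, Jiao, Wu and Xu \cite{JWX25} found the exact thresholds: as $n\to\infty$, strong detection is possible if and only if $\rho^2\to1$ for fixed $d$, and if and only if $d\rho^2\to\infty$ for growing $d$. They allow unequal but proportional sizes, and they also settle every \emph{fixed} joint law, proving a conjecture of Bai and Hsing \cite{BH05}.

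Three gaps remain. First, a threshold tells us when the risk vanishes but not how small it is, and to our knowledge no matching bounds on its exponent were available. Second, the Gaussian thresholds are unknown when one database is much smaller than the other, or when only a vanishing fraction of the users is shared. Both are posed as open problems in \cite[Section 6]{JWX25}. Third, for laws that vary with $n$, the tests of \cite{JWX25} need moment conditions, and even the criterion for weak detection is open \cite[Section 2.4]{JWX25}. All three are instances of one question: \emph{what is the optimal risk, as a function of all the parameters?}

We answer this question up to universal constant factors in the exponent. Let $k$ users be shared by databases of sizes $m$ and $n$, put $\tau=mn/k$, and let $L$ be the likelihood ratio of a single pair. For Gaussian databases, the exponent always has the order of
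\[
\sE=-k\log\E_P\left[\frac{\tau+1}{\tau+L}\right],
\]
where $P$ is the law of a matched pair. Table~\ref{tab:main} evaluates this expression in the model of \cite{EH23}. For a general law the answer is a variational formula, which again involves one pair only. It says that the second moment method is always tight, up to constants, once $L$ is suitably truncated.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Asymptotics} & \textbf{Range} & \textbf{Order of the exponent}\\
\hline
$d$ fixed, $\varepsilon=1-\rho^2$ & $\varepsilon\ge1/\log n$ & $\rho^2\varepsilon^{-d}$\\
 & $n^{-2/d}\le\varepsilon\le1/\log n$ & $\varepsilon^{-d/2}\log^{d/2}(en\varepsilon^{d/2})$\\
 & $\varepsilon\le n^{-2/d}$ & $n\log(e/(n\varepsilon^{d/2}))$\\
\hline
$\rho\to0$, $d\rho^2\sim c\log n$ & $0<c\le2/3$ & $n^{c+o(1)}$\\
 & $2/3\le c\le2$ & $n^{1-(2-c)^2/(8c)+o(1)}$\\
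 & $c\ge2$ & $n^{1+o(1)}$\\
\hline
\end{tabular}
\caption{The exponent of the minimax risk for Gaussian databases with $k=m=n\to\infty$. The entries are special cases of Corollaries~\ref{cor:low} and~\ref{cor:high}.}
\label{tab:main}
\end{table}

We mention some other related work. The model with partial overlap was studied in \cite{EH24}, error bounds for counting tests appear in \cite{Tam22}, and an unknown linear dependence is treated in \cite{GWX26}. The cycle expansion of the second moment, which we use, appears in \cite{BH05,WXY20,KN22}. Its untruncated spectral form is \cite[Corollary 1]{JWX25}, and \cite{HNW24} has a similar bound for permutation mixtures. Truncating a likelihood ratio is a classical device; see, e.g., \cite{Ing97}. Other borrowed ideas are credited where they are used.

\paragraph{Notation.}
Logarithms are natural, $(a)_\ell=a(a-1)\cdots(a-\ell+1)$, and $\E[Z;A]=\E[Z\Ind_A]$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A subscript $d$ allows the constant to depend on $d$. The Euclidean norm is $|\cdot|$. Given probability measures $\mu,\nu$, we identify a kernel $K(x,y)$ with the operator $g\mapsto\int K(\cdot,y)g(y)\dd\nu(y)$ from $L^2(\nu)$ to $L^2(\mu)$, whose norm is $\|K\|$. If $K$ is bounded, its singular values are $s_0(K)\ge s_1(K)\ge\cdots$. Note that they are indexed from zero.

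\section{Problem Formulation and Main Results}

\paragraph{Probabilistic Model.}
Let $P$ be a probability measure on $\mathcal X\times\mathcal Y$ with marginals $\mu$ and $\nu$. We assume that $P$ has a density $L$ with respect to $Q=\mu\otimes\nu$. The maximal correlation of $P$ is $\lambda=\|L-1\|$. Fix $1\le k\le\min(m,n)$. A \emph{$k$-matching} is a set of $k$ pairs in $[m]\times[n]$, no two of which agree in either coordinate. We observe $\s X=(X_1,\dots,X_m)$ and $\s Y=(Y_1,\dots,Y_n)$, where $X_i\sim\mu$ and $Y_j\sim\nu$, and we test the following hypotheses.
\begin{itemize}
\item[$\calH_0$:] All $m+n$ rows are independent.
\item[$\calH_1$:] For an unknown $k$-matching $\sigma$, the pairs $(X_i,Y_j)$, $(i,j)\in\sigma$, have law $P$. These pairs and the unmatched rows are mutually independent.
\end{itemize}
In the \emph{Gaussian model}, $\mu=\nu=\mathcal N(0,I_d)$ and $P$ is jointly Gaussian with cross-covariance $\rho I_d$, where $0<|\rho|<1$. Then $\lambda=|\rho|$. The setting of \cite{EH23} is the Gaussian model with $k=m=n$. Throughout,
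\[
\tau\triangleq\frac{mn}{k}\ge\max(m,n),\qquad \alpha\triangleq\frac{k^2}{mn}=\frac k\tau\le1.
\]

\paragraph{Learning Problem.}
The risk of a test $\phi$ is $\sR(\phi)=\pr_0(\phi=1)+\max_\sigma\pr_{1|\sigma}(\phi=0)$, and the minimax risk is $\sR^\star=\inf_\phi\sR(\phi)$. Let $\pr_1$ be the average of $\pr_{1|\sigma}$ over a uniform $\sigma$, and let $\calL=\mathrm d\pr_1/\mathrm d\pr_0$. A test that is invariant under relabeling the rows has the same error for every $\sigma$. The likelihood ratio test is invariant, so $\sR^\star=1-d_{\s{TV}}(\pr_0,\pr_1)$. We call $\sB\triangleq-\log\E_0\sqrt{\calL}$ the \emph{exponent} of the problem. The standard inequalities between the total variation and Hellinger distances give
\begin{equation}\label{eq:RB}
\tfrac12e^{-2\sB}\le1-\sqrt{1-e^{-2\sB}}\le\sR^\star\le e^{-\sB}.
\end{equation}

\begin{definition}
Along a sequence of problems $(P,k,m,n)$, strong detection is possible if $\sR^\star\to0$, and weak detection is possible if $\limsup\sR^\star<1$.
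\end{definition}
By \eqref{eq:RB}, these are equivalent to $\sB\to\infty$ and to $\liminf\sB>0$, respectively.

\paragraph{Main Results.}
Define
\[
\beta\triangleq\E_P\frac{\tau+1}{\tau+L},\qquad \sE\triangleq k\log\frac1\beta,\qquad \sH\triangleq k(1-\beta).
\]
We have $0\le\sH\le\sE$; see \eqref{eq:beta} below. Call $M$ a \emph{truncation} if it is a bounded kernel with $0\le M\le L$ and $\E_QM>0$, and define
\begin{equation}\label{eq:V}
\Gamma(M)\triangleq\sum_{j\ge1}\log\frac1{1-\alpha s_j(M)^2},\qquad
\sV\triangleq\inf_M\left\{k\log\frac1{\E_QM}+\Gamma(M)\right\},
\end{equation}
where the infimum is over all truncations. The largest singular value does not enter $\Gamma$.

We state the upper bounds on the risk first. Under $\pr_1$, the conditional density of a single row $X_i$ given $\s Y$, with respect to $\mu$, is
\[
r(x)\triangleq1+\frac1\tau\sum_{j=1}^n\big(L(x,Y_j)-1\big).
\]
The \emph{mixture test} treats the rows of $\s X$ as though they were conditionally independent: $\phi_{\s{mix}}=\Ind\{\prod_ir(X_i)>1\}$. The \emph{matching test} $\phi_{\s{match}}$ outputs $1$ if the bipartite graph $\{(i,j):L(X_i,Y_j)>\tau\}$ has a matching of size $\lceil k/2\rceil$. Both run in polynomial time given the values $L(X_i,Y_j)$.

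\begin{theorem}[Possibility]\label{th:UB}
The following hold for all $P,k,m,n$.
\begin{enumerate}
\item[(a)] Let $\phi=\phi_{\s{mix}}$ if $\beta\ge10^{-5}$, and $\phi=\phi_{\s{match}}$ otherwise. Then $\sR(\phi)\le2e^{-\sE/2000}$. Moreover, $\sB\ge\sE/2000$.
\item[(b)] $\sB\gtrsim\sV$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Impossibility]\label{th:LB}
For all $P,k,m,n$ we have $\sB\le\frac32\sV$. Moreover, $\sV\le20\sE/(1-\sqrt\alpha\lambda)$, and $\sV\le20\sE$ whenever $\sE\le1/16$.
\end{theorem}

Together with \eqref{eq:RB}, the two theorems give a complete characterization.

\begin{corollary}[Arbitrary laws]\label{cor:gen}
For all $P,k,m,n$ we have $\sB\asymp\sV$. Along any sequence of problems, weak detection is possible if and only if $\liminf\sE>0$, and strong detection is possible if and only if $\sV\to\infty$. If $\sqrt\alpha\lambda$ is bounded away from $1$, the last condition is equivalent to $\sE\to\infty$.
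\end{corollary}

\begin{rmk}[Both terms of $\sV$ are needed]
Let $\chi^2=\E_Q(L-1)^2$. Jensen's inequality gives $\beta\ge(\tau+1)/(\tau+1+\chi^2)$, so
\begin{equation}\label{eq:chi}
\sE\le\alpha\chi^2.
\end{equation}
Take $k=m=n$. If $X=Y$ is a fair bit, then $\sE\le1$, yet comparing $\sum X_i$ with $\sum Y_j$ achieves strong detection. Thus $\sE$ cannot replace $\sV$ in general. If $X=Y\sim\s{Bernoulli}(n^{-2})$, then $\chi^2=\lambda=1$, yet all observations are zero with high probability. Thus the untruncated criteria for fixed laws do not extend to sequences. In particular, $\chi^2=\Omega(1)$, the condition asked about in \cite[Section 2.4]{JWX25}, does not suffice for weak detection.
\end{rmk}

For Gaussian databases, the explicit quantity $\sE$ suffices even when $\sqrt\alpha\lambda$ is close to $1$.

\begin{theorem}[Gaussian databases]\label{th:G}
In the Gaussian model, for all $k,m,n,d,\rho$,
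\[
\sB\asymp\sE=-k\log\E\left[\frac{\tau+1}{\tau+(1-\rho^2)^{-d/2}e^{\rho W}}\right],
\]
where $W$ is the difference of two independent $\s{Gamma}(d/2,1)$ variables. In particular, $\log(1/\sR^\star)\asymp\sE$ whenever $\sE\ge1$.
\end{theorem}

\begin{rmk}[Comparison with earlier bounds]
In the Gaussian model $\chi^2=(1-\rho^2)^{-d}-1$. By \eqref{eq:chi}, Theorem~\ref{th:G} therefore contains \cite[Theorems 3 and 4]{EH23} and the Gaussian impossibility results of \cite{JWX25}. If $k=m=n\to\infty$ with $d$ and $\rho$ fixed, then \eqref{eq:beta} and monotone convergence give $\sE\to\chi^2\ge e^{d\rho^2}-1$. By comparison, the sum test of \cite{KN22} is guaranteed an exponent of order $d\rho^2$.
\end{rmk}

The next two corollaries evaluate $\sE$. They cover unbalanced databases ($k=m=o(n)$) as well as sparse overlaps ($k=o(\min(m,n))$).

\begin{corollary}[Fixed dimension]\label{cor:low}
In the Gaussian model, put $\varepsilon=1-\rho^2$ and $u=\tau\varepsilon^{d/2}$. Then
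\[
\sB\asymp_d\begin{cases}
\alpha\rho^2\varepsilon^{-d/2}\min\{1/\varepsilon,\ \log(eu)\}^{d/2},&u\ge1,\\
k\rho^2\log(e/u),&u<1.
\end{cases}
\]
In particular, let $d$ be fixed, $k\to\infty$ and $\alpha\to0$, and put $\varepsilon^\star=\min\{\alpha^{1/d},\alpha^{2/d}\log k\}$. Strong detection is possible if and only if $\varepsilon=o(\varepsilon^\star)$, and weak detection is possible if and only if $\varepsilon=O(\varepsilon^\star)$.
\end{corollary}

\begin{corollary}[High dimension]\label{cor:high}
In the Gaussian model, suppose that $N=mn\to\infty$, $\rho\to0$, $\log k/\log N\to b\in[0,\frac12]$ and $d\rho^2/\log N\to\gamma\in(0,\infty)$. Then $\sB=N^{\psi+o(1)}$, where
\[
\psi=\begin{cases}
\gamma+2b-1,&\gamma\le\frac23(1-b),\\
b-(1-b-\gamma/2)^2/(2\gamma),&\frac23(1-b)\le\gamma\le2(1-b),\\
b,&\gamma\ge2(1-b).
\end{cases}
\]
Let $\gamma^\star=1-2b$ for $b\ge\frac14$, and $\gamma^\star=2(1-\sqrt b)^2$ for $b\le\frac14$. Then $\sR^\star\to1$ if $\gamma<\gamma^\star$, and $\sR^\star\to0$ if $\gamma>\gamma^\star$.
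\end{corollary}

The curve $\gamma^\star$ is the boundary for detecting $k$ shifted means among $N$ independent normal observations \cite{Ing97,DJ04}, although our $N$ pairs are far from independent.

\section{Upper Bounds}\label{sec:upper}

We shall repeatedly use the identity
\begin{equation}\label{eq:beta}
1-\beta=\frac{\tau}{\tau+1}\,\Delta\in\left[\frac\Delta2,\Delta\right],\qquad\Delta\triangleq\E_Q\frac{(L-1)^2}{\tau+L}.
\end{equation}
To obtain it, write $1-\beta=\E_Q\frac{\tau(1-L)}{\tau+L}$ and add $\frac\tau{\tau+1}\E_Q(L-1)=0$.

\paragraph{The mixture and matching tests.}
Let $\varphi(t)=(t-1)^2/(t+1)$ and $Z=m\int\varphi(r)\dd\mu$, a bounded function of $\s Y$. The mixture test succeeds when $Z$ is large. In the language of soft covering, this means that the codebook $\s Y$ fails to simulate $\mu$. High-probability bounds in the opposite direction were proved by Cuff \cite{Cuf16}.

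\begin{lemma}\label{lem:Z}
$\E e^{-Z/4}\le e^{-\sH/160}$.
\end{lemma}

\begin{proof}
We first bound the mean. Fix $x$, and put $\zeta_j=(L(x,Y_j)-1)/\tau$, $S=\sum_j\zeta_j$ and $S'=S-\zeta_1$. The $\zeta_j$ are i.i.d.\ and centered, and $S,S'\ge-1$. Since $\varphi(1+S)=S-2S/(2+S)$,
\begin{align*}
\E\varphi(r(x))&=2n\,\E\left[\frac{\zeta_1}{2+S'}-\frac{\zeta_1}{2+S'+\zeta_1}\right]\\
&=2n\,\E\frac{\zeta_1^2}{(2+S')(2+S'+\zeta_1)}\ge n\,\E\frac{\zeta_1^2}{2+\zeta_1},
\end{align*}
by Jensen's inequality in $S'$. Integrating over $x$ gives
\begin{equation}\label{eq:EZ}
\E Z\ge k\,\E_Q\frac{(L-1)^2}{2\tau+L-1}\ge\frac{k\Delta}2\ge\frac\sH2.
\end{equation}

Next, let $Z_j$ be the value of $Z$ after $Y_j$ is replaced by an independent copy $Y_j'$, and let $\E'$ denote expectation over the copies. Put $g(y)=\int\varphi'(r(x))L(x,y)\dd\mu(x)$. The function $\varphi$ is convex, with $-3\le\varphi'\le1$ and $\varphi'(t)^2(t+1)\le9\varphi(t)$ for $t\ge0$. By convexity,
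\[
Z-Z_j\le\frac kn\big(g(Y_j)-g(Y_j')\big)\le4.
\]
Also, $g(y)^2\le\int\varphi'(r)^2L(\cdot,y)\dd\mu$ and $\frac kn\sum_jL(\cdot,Y_j)\le mr$. As $k\le\min(m,n)$, we obtain
\[
\sum_j\E'(Z-Z_j)_+^2\le\frac{2k}n\sum_j\big(g(Y_j)^2+\E'g(Y_j')^2\big)\le2m\int\varphi'(r)^2(r+1)\dd\mu\le18Z.
\]
Let $G(s)=\log\E e^{-sZ}$. The symmetrized modified logarithmic Sobolev inequality for functions of independent variables \cite[Theorem 6.15]{BLM13} states that
\[
\big(sG'(s)-G(s)\big)\E e^{-sZ}\le\sum_j\E\left[e^{-sZ}\,s(Z-Z_j)_+\big(e^{s(Z-Z_j)_+}-1\big)\right].
\]
For $0<s\le1/40$, the right side is at most $18e^{4s}s^2\E[Ze^{-sZ}]\le20s^2\,\E Z\,\E e^{-sZ}$, since $Z$ and $e^{-sZ}$ are negatively correlated. Hence $(G(s)/s)'\le20\,\E Z$. Since $G(s)/s\to-\E Z$ as $s\to0$, we get $G(1/40)\le-\E Z/80$. The lemma follows from \eqref{eq:EZ} and $Z\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:UB}(a)]
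Let $h\ge0$ be a function on $\mathcal X$, possibly depending on $\s Y$. Put $h_0=\int h\dd\mu$ and $h_j=\int hL(\cdot,Y_j)\dd\mu$. Under $\pr_1$ the matching is independent of $\s Y$. By Maclaurin's inequality and then the AM--GM inequality,
\begin{align*}
\E_1\Big[\prod_ih(X_i)\,\Big|\,\s Y\Big]&=h_0^{m-k}\binom nk^{-1}\sum_{J\subseteq[n],\,|J|=k}\ \prod_{j\in J}h_j\\
&\le h_0^{m-k}\Big(\frac1n\sum_{j=1}^nh_j\Big)^k\le\Big(\int hr\dd\mu\Big)^m.
\end{align*}
Let $T=\prod_ir(X_i)$, which is positive $\pr_1$-almost surely, and take $h=r^{-1/2}\Ind\{r>0\}$. Then both $\E_1[T^{-1/2}|\s Y]$ and $\E_0[T^{1/2}|\s Y]$ are at most
\[
\Big(\int\sqrt r\dd\mu\Big)^m=\Big(1-\frac12\int(\sqrt r-1)^2\dd\mu\Big)^m\le e^{-Z/4},
\]
because $(\sqrt t-1)^2\ge\varphi(t)/2$. Lemma~\ref{lem:Z} and Markov's inequality give $\sR(\phi_{\s{mix}})\le2e^{-\sH/160}$. By Cauchy--Schwarz, $e^{-2\sB}\le\E_1T^{-1/2}\,\E_0T^{1/2}$, so $\sB\ge\sH/160$. If $\beta\ge10^{-5}$, then $\sE\le12\sH$ and we are done.

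Suppose that $\beta<10^{-5}$, and let $\ell=\lceil k/2\rceil$. We have
\[
P(L\le\tau)+\tau Q(L>\tau)=\E_Q\min(L,\tau)\le2\beta.
\]
A union bound over the $\ell$-matchings gives
\[
\pr_0(\phi_{\s{match}}=1)\le\frac{(mn)^\ell}{\ell!}\Big(\frac{2\beta}\tau\Big)^\ell\le(4e\beta)^\ell\le(11\beta)^{k/2}.
\]
A Type-II error requires more than $k/2$ of the matched pairs to have $L\le\tau$, and this has probability at most $2^k(2\beta)^{k/2}$. Therefore $\sR(\phi_{\s{match}})\le\frac12(176\beta)^{k/2}\le\frac12e^{-\sE/4}$, and \eqref{eq:RB} gives $\sB\ge\sE/8$.
\end{proof}

\paragraph{A test based on feature sums.}
For part (b) we must also capture the singular values close to $1$. As in \cite{JWX25}, we compare the sums of singular functions over the two databases. Their number may be as large as a constant times $k$, so we cannot rely on a central limit theorem. We use the following small-ball estimate instead. Its first step is Esseen's Fourier method \cite{Ess68}. The integration by parts is the one used in the Cram\'er--Rao bound and in Mermin's argument \cite{Mer67}.

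\begin{lemma}\label{lem:ball}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ vectors in the unit ball of $\R^D$, and let $\Sigma=m\operatorname{Cov}(\xi_1)$. For every $v\in\R^D$,
\[
\E\exp\Big(-\frac12\Big|\sum_i\xi_i-v\Big|^2\Big)\le\det(I_D+\Sigma)^{-1/10}.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the difference of two independent copies of $\xi_1$, and put $U(\theta)=\frac m2\E(1-\cos\ip{\theta,\eta})$. The characteristic function of $\sum_i\xi_i$ has modulus at most $e^{-U}$. The left side is therefore at most $\E e^{-U(\theta)}$, where $\theta\sim\mathcal N(0,I_D)$. Note that $\nabla^2U\preceq\frac m2\E\eta\eta^T=\Sigma$.

For $t\in[0,1]$, let $F(\theta)=|\theta|^2/2+tU(\theta)$, and let $\E^{(t)}$ denote expectation over $\theta$ with density proportional to $e^{-F}$. Fix a value of $\eta$, and put
\[
b=(I_D+t\Sigma)^{-1}\eta,\qquad q=\ip{b,\eta}\le4,\qquad x=\E^{(t)}(1-\cos\ip{\theta,\eta}).
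\]
Integration by parts in the direction $b$ gives
\[
\E^{(t)}(\partial_bF)^2=\E^{(t)}\partial_b^2F\le q,\qquad\E^{(t)}\big[\sin\ip{\theta,\eta}\,\partial_bF\big]=q(1-x).
\]
Since $\sin^2\le2(1-\cos)$, Cauchy--Schwarz yields $q(1-x)^2\le2x$. Thus $x\ge q/(2+2q)\ge q/10$. Averaging over $\eta$,
\[
-\frac{\mathrm d}{\mathrm dt}\log\E e^{-tU(\theta)}=\E^{(t)}U\ge\frac1{10}\operatorname{tr}\big(\Sigma(I_D+t\Sigma)^{-1}\big)=\frac1{10}\frac{\mathrm d}{\mathrm dt}\log\det(I_D+t\Sigma).
\]
It remains to integrate over $t\in[0,1]$.
\end{proof}

Let $\Omega$ be the disjoint union of $\mathcal X$ and $\mathcal Y$.

\begin{prop}\label{prop:feat}
Let $\xi:\Omega\to\R^D$ satisfy $|\xi|\le1$ and
\begin{equation}\label{eq:energy}
m\E_\mu|\xi(X)|^2+n\E_\nu|\xi(Y)|^2-2k\,\E_P\ip{\xi(X),\xi(Y)}\le D.
\end{equation}
Then $\Lambda\triangleq\log\det(I_D+m\operatorname{Cov}_\mu\xi)\le20\sB+210D$.
\end{prop}

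\begin{proof}
Let $S$ be $\sum_i\xi(X_i)-\sum_j\xi(Y_j)$ minus its mean, which is the same under both hypotheses. Under $\pr_{1|\sigma}$ we can write $S=\sum_l(v_l-\E v_l)$, with one independent vector $v_l$ for each matched pair and each unmatched row. We have $|v_l|\le2$, and \eqref{eq:energy} says that $\sum_l\E|v_l|^2\le D$. Since $e^z-1-z\le2(\cosh z-1)$,
\[
\log\E_1e^{\ip{\theta,S}}\le A(\theta)\triangleq2\sum_l\E(\cosh\ip{\theta,v_l}-1).
\]
For a standard Gaussian $\theta$ we have $\E A(\theta)=2\sum_l\E(e^{|v_l|^2/2}-1)\le4D$. By Markov's inequality, the symmetric convex body
\[
\calC=\{\theta:A(\theta)\le16D,\ |\theta|^2\le4D\}
\]
has Gaussian measure at least $1/2$. Hence $\operatorname{vol}(\calC)\ge\frac12(2\pi)^{D/2}$.

Our statistic is $h(S)$, where $h(v)=\max_{\theta\in\calC}\ip{\theta,v}$. In its own norm, $\calC$ has a $\frac12$-net of at most $5^D$ points, and $h$ is at most twice the maximum over this net. Therefore
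\begin{equation}\label{eq:f1}
\E_1e^{h(S)/2}\le5^De^{16D}.
\end{equation}
Since $h$ is a norm and $h(v)\le2\sqrt D|v|$, Jensen's inequality gives
\[
e^{-h(S)/2}\le e^D(2\pi)^{-D/2}\int e^{-h(v)/2}e^{-|v-S|^2/2}\dd v.
\]
Lemma~\ref{lem:ball}, applied conditionally on $\s Y$, gives $\E_0e^{-|v-S|^2/2}\le e^{-\Lambda/10}$. Moreover, $\int e^{-h(v)/2}\dd v=2^DD!\operatorname{vol}(\calC^\circ)$, where $\calC^\circ=\{h\le1\}$ is the polar body. The Blaschke--Santal\'o inequality \cite{San49} states that $\operatorname{vol}(\calC)\operatorname{vol}(\calC^\circ)$ is at most the squared volume of the Euclidean unit ball, which is at most $(2\pi e/D)^D$. Combining these bounds with $D!\le D^D$,
\begin{equation}\label{eq:f0}
\E_0e^{-h(S)/2}\le(4e^2)^De^{-\Lambda/10}.
\end{equation}
By Cauchy--Schwarz, $e^{-2\sB}$ is at most the product of \eqref{eq:f1} and \eqref{eq:f0}, hence at most $e^{21D-\Lambda/10}$.
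\end{proof}

\paragraph{Choosing the truncation.}
If $|K|\le L$, then $|\ip{f,Kg}|\le\E_P|f(X)g(Y)|$, so $\|K\|\le1$. Every truncation $M$ therefore satisfies
\begin{equation}\label{eq:contr}
\|M\|\le1,\qquad\|2M-L\|\le1.
\end{equation}
We also need the trace formula
\begin{equation}\label{eq:trace}
p_t(M)\triangleq\sum_{j\ge0}s_j(M)^{2t}=\int\prod_{i=1}^tM(x_i,y_i)M(x_{i+1},y_i)\dd\mu^{\otimes t}\dd\nu^{\otimes t},
\end{equation}
where $x_{t+1}=x_1$. The first truncation to try is $M_0\triangleq\min(L,3\tau)$.

\begin{lemma}\label{lem:M0}
We have
\[
1-\E_QM_0\le2(1-\beta),\qquad k\log\frac1{\E_QM_0}\le4\sE,\qquad\alpha\sum_{j\ge1}s_j(M_0)^2\le8\sH.
\]
Consequently, $\sV\le20\sE$ if $\sH\le1/16$, and $\sV\lesssim\sE$ if $1-\beta\ge1/200$.
\end{lemma}

\begin{proof}
The first bound follows from $(L-3\tau)_+\le(L-1)^2/(\tau+L)$ and \eqref{eq:beta}. It implies the second when $\beta\ge3/4$. When $\beta<3/4$, use $\E_QM_0\ge\beta/2\ge\beta^4$ instead. The constant kernel has rank one, so the Eckart--Young theorem gives $\sum_{j\ge1}s_j(M_0)^2\le\E_Q(M_0-1)^2$. Since $(t-1)^2/(\tau+t)$ increases for $t\ge1$, we have $(M_0-1)^2\le4\tau(L-1)^2/(\tau+L)$. The third bound follows from \eqref{eq:beta}.

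Recall that $-\log(1-x)\le2x$ on $[0,\frac12]$. If $\sH\le1/16$, then $\alpha s_1(M_0)^2\le1/2$, so $\Gamma(M_0)\le16\sH$ and $\sV\le20\sE$. If $1-\beta\ge1/200$, then $k\le200\sH$, and the truncation $M_0/2$ gives $\sV\le k\log2+4\sE+4\sH\lesssim\sE$.
\end{proof}

Proposition~\ref{prop:feat} needs bounded features, but the singular functions of $M_0$ may concentrate on rare events. The next lemma damps the kernel on such events while losing little mass. The argument is modeled on the optimality condition for $D$-optimal designs \cite{KW60}.

Let $\pi$ be the measure on $\Omega$ that equals $m\mu$ on $\mathcal X$ and $n\nu$ on $\mathcal Y$. For a truncation with singular value decomposition $M=\sum_{j\ge0}s_jf_j\otimes g_j$, write
\[
a_j=\sqrt\alpha s_j,\quad\omega_j=\frac{a_j^2}{1-a_j^2},\quad\kappa(x)=\frac1m\sum_{j\ge0}\omega_jf_j(x)^2,\quad\kappa(y)=\frac1n\sum_{j\ge0}\omega_jg_j(y)^2.
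\]

\begin{lemma}\label{lem:damp}
There is a truncation $M\le M_0$ with $a_0<1$ such that $\kappa\le3/2$ almost everywhere on $\Omega$ and $k\,\E_Q(M_0-M)\le4\sum_{j\ge0}a_j^2$.
\end{lemma}

\begin{proof}
For $w\in L^1(\pi)$ with $w\ge0$, put
\[
M_w(x,y)=e^{-w(x)/2}M_0(x,y)e^{-w(y)/2},\qquad J(w)=\int w\dd\pi+\sum_{t\ge1}\frac{\alpha^t}tp_t(M_w).
\]
Passing from $M_0$ to $M_w$ multiplies the integrand of \eqref{eq:trace} by $\exp(-\sum_iw(x_i)-\sum_iw(y_i))$. By Fatou's lemma, $J$ is lower semicontinuous on the nonnegative cone of $L^1(\pi)$. It is nonnegative, and it is finite at $w\equiv1$.

Ekeland's principle \cite{Eke74} states that if a lower semicontinuous function $J$ on a complete metric space is bounded below and somewhere finite, then for each $\epsilon>0$ there is a point $w$ with $J(w)<\infty$ and $J(w')\ge J(w)-\epsilon\operatorname{dist}(w,w')$ for all $w'$. Take such a $w$ for $\epsilon=1/2$, and let $M=M_w$.

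As $J(w)<\infty$, we have $a_0<1$. The series defining $J$ therefore still converges when $w$ is lowered by a small constant. This allows us to differentiate under the sum and the integrals, and for bounded $h$ we get
\[
\frac{\mathrm d}{\mathrm d\delta}J(w+\delta h)\Big|_{\delta=0}=\int h\dd\pi-\sum_{t\ge1}\sum_{j\ge0}a_j^{2t}\big(\E_\mu hf_j^2+\E_\nu hg_j^2\big)=\int h(1-\kappa)\dd\pi.
\]
This derivative is at least $-\frac12\int|h|\dd\pi$ whenever $w+\delta h\ge0$ for small $\delta>0$. The choices $h=\Ind_A$ show that $\kappa\le3/2$ almost everywhere. The choices $h=-\min(w,1)\Ind_A$ show that $\kappa\ge1/2$ almost everywhere on $\{w>0\}$.

It remains to bound the lost mass. Since $\|M_0\|\le1$,
\[
2a_j\le2s_j=2\ip{e^{-w/2}f_j,M_0e^{-w/2}g_j}\le\E_\mu e^{-w}f_j^2+\E_\nu e^{-w}g_j^2.
\]
Also, $M_0-M\le L\cdot[(1-e^{-w(x)})+(1-e^{-w(y)})]$ and $k\le\min(m,n)$. Hence
\begin{align*}
k\,\E_Q(M_0-M)&\le\int(1-e^{-w})\dd\pi\le2\int(1-e^{-w})\kappa\dd\pi\\
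&\le4\sum_{j\ge0}\omega_j(1-a_j)\le4\sum_{j\ge0}a_j^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:UB}(b)]
By part (a) and Lemma~\ref{lem:M0}, we may assume that $\sH>1/16$ and $1-\beta<1/200$. Let $M$ be given by Lemma~\ref{lem:damp}. Then
\[
\sum_{j\ge0}a_j^2\le\alpha\E_QM_0^2\le1+8\sH\le24\sH.
\]
The two lemmas now give $1-\E_QM\le98(1-\beta)\le1/2$, so $k\log(1/\E_QM)\le196\sH$. Let $D$ be the number of indices $j\ge0$ with $a_j^2>1/2$. Then $D\le48\sH$, and the remaining indices contribute at most $48\sH$ to $\Gamma(M)$. Thus
\begin{equation}\label{eq:Vsplit}
\sV\le244\sH+\sum_{1\le j<D}\log(1+\omega_j).
\end{equation}
If $D\le1$, the sum is empty and part (a) finishes the proof. Otherwise define $\xi:\Omega\to\R^D$ by
\[
\xi(x)=\Big(\sqrt{\tfrac{\omega_j}{2m}}\,f_j(x)\Big)_{0\le j<D},\qquad\xi(y)=\Big(\sqrt{\tfrac{\omega_j}{2n}}\,g_j(y)\Big)_{0\le j<D}.
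\]
Then $|\xi|^2\le\kappa/2\le1$ almost everywhere. By \eqref{eq:contr}, $\ip{f_j,Lg_j}\ge2s_j-1$. Coordinate $j$ therefore contributes
\[
\omega_j\big(1-\sqrt\alpha\ip{f_j,Lg_j}\big)\le2\omega_j(1-a_j)=\frac{2a_j^2}{1+a_j}\le1
\]
to the left side of \eqref{eq:energy}, so Proposition~\ref{prop:feat} applies.

The positive semidefinite matrix $m\operatorname{Cov}_\mu\xi$ equals $\frac12\operatorname{diag}(\omega_0,\dots,\omega_{D-1})$ minus a matrix of rank at most one. By interlacing, its $j$th largest eigenvalue is at least $\omega_j/2$ for $1\le j<D$. Hence
\[
\sum_{1\le j<D}\log(1+\omega_j)\le2\sum_{1\le j<D}\log\Big(1+\frac{\omega_j}2\Big)\le2\Lambda\le40\sB+420D.
\]
Since $D\lesssim\sH\lesssim\sB$, \eqref{eq:Vsplit} gives $\sV\lesssim\sB$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The likelihood ratio is $\calL=\E_\sigma\prod_{(i,j)\in\sigma}L(X_i,Y_j)$. Given a truncation $M$, let $\calM\le\calL$ be the same average with $M$ in place of $L$. Put $c_t=\sum_{j\ge1}s_j(M)^{2t}$, so that
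\begin{equation}\label{eq:ct}
p_t(M)\le1+c_t,\qquad\Gamma(M)=\sum_{t\ge1}\frac{\alpha^tc_t}t.
\end{equation}
The following proposition extends the spectral bound of \cite{BH05,JWX25} to truncated kernels and partial matchings.

\begin{prop}\label{prop:second}
$\E_0\calM^2\le e^{\Gamma(M)}$.
\end{prop}

\begin{proof}
Write $\calM^2$ as an average over two independent uniform $k$-matchings $\sigma,\sigma'$. Their union, as a multigraph, consists of disjoint paths and even cycles, where a common edge counts as a cycle of length two. The expectation under $\pr_0$ factors over these components. A path contributes at most $1$: we integrate out one endpoint at a time, and both marginals of $M$ are at most $1$. A cycle of length $2t$ contributes $p_t(M)$, by \eqref{eq:trace}. Thus
\[
\E_0\calM^2\le\E_{\sigma,\sigma'}\prod_{\text{cycles }C}\big(1+c_{|C|/2}\big).
\]
Fix $\sigma$, and expand the product as a sum over families of cycles. A family is specified by $\ell$ edges of $\sigma$ and a permutation $\varrho$ of these edges, each $t$-cycle of $\varrho$ giving a cycle of length $2t$. The family is present exactly when $\sigma'$ contains $\ell$ prescribed disjoint edges, which has probability $(k)_\ell/((m)_\ell(n)_\ell)$. Let $N_t(\varrho)$ be the number of $t$-cycles of $\varrho$. Since $(k)_\ell^2\le\alpha^\ell(m)_\ell(n)_\ell$,
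\begin{align*}
\E_0\calM^2&\le\sum_{\ell=0}^k\binom k\ell\frac{(k)_\ell}{(m)_\ell(n)_\ell}\sum_{\varrho\in\mathbb S_\ell}\prod_tc_t^{N_t(\varrho)}\\
&\le\sum_{\ell\ge0}\frac{\alpha^\ell}{\ell!}\sum_{\varrho\in\mathbb S_\ell}\prod_tc_t^{N_t(\varrho)}=\exp\Big(\sum_{t\ge1}\frac{\alpha^tc_t}t\Big).
\end{align*}
The last step is the generating function of the cycle index of the symmetric groups $\mathbb S_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LB}]
We have $\E_0\calM=(\E_QM)^k$. By H\"older's inequality,
\[
\E_0\sqrt\calL\ge\E_0\sqrt\calM\ge(\E_0\calM)^{3/2}(\E_0\calM^2)^{-1/2}.
\]
Proposition~\ref{prop:second} then gives $\sB\le\frac32k\log(1/\E_QM)+\frac12\Gamma(M)$ for every truncation, so $\sB\le\frac32\sV$.

Next, the constant kernel $\frac12$ has rank one, so \eqref{eq:contr} yields
\begin{equation}\label{eq:gap}
s_1(M_0)\le\|M_0-\tfrac12\|\le\tfrac12\|2M_0-L\|+\tfrac12\|L-1\|\le\frac{1+\lambda}2.
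\end{equation}
Hence $1-\alpha s_1(M_0)^2\ge(1-\sqrt\alpha\lambda)/2$. Lemma~\ref{lem:M0} and the inequality $-\log(1-x)\le x/(1-x)$ give $\sV\le4\sE+16\sH/(1-\sqrt\alpha\lambda)$, which proves the second claim. The third is contained in Lemma~\ref{lem:M0}.
\end{proof}

\paragraph{The Gaussian case.}
Replacing $\s Y$ by $-\s Y$ if necessary, assume that $\rho>0$. Write $L_\rho$ for $L$, and put $\varepsilon=1-\rho^2$ and $I(\rho)=-\frac d2\log(1-\rho^2)$. Expanding the Gaussian densities gives
\[
\log L_\rho(x,y)=I(\rho)+\rho\left(\frac{|x+y|^2}{4(1+\rho)}-\frac{|x-y|^2}{4(1-\rho)}\right).
\]
Under $P$, the two fractions are independent $\s{Gamma}(d/2,1)$ variables $G_1,G_2$. So $\log L=I+\rho W$, where $I=I(\rho)$ and $W=G_1-G_2$ is symmetric. This gives the formula for $\sE$ in Theorem~\ref{th:G}. If $e^I\ge2$, then
\begin{equation}\label{eq:q}
\frac\vartheta{16}\le1-\beta\le2\vartheta,\qquad\vartheta\triangleq\E\big[\min(1,e^{I+\rho W}/\tau);\,W\ge0\big].
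\end{equation}
Indeed, \eqref{eq:beta} gives $1-\beta\ge\frac18\E_P[\frac L{\tau+L};L\ge2]\ge\vartheta/16$, while $1-\beta=\E_P\frac{L-1}{\tau+L}\le\E_P\min(1,L/\tau)\le2\vartheta$.

When $\rho$ is near $1$, the spectral gap in \eqref{eq:gap} is small. We compensate by showing that the traces of $M_0$ decay polynomially in $t$.

\begin{lemma}\label{lem:decay}
If $\rho^2\ge3/4$ and $1-\beta<1/200$, then $\alpha p_t(M_0)\le192\,\sH\,(8/t)^{d/4}$ for $1\le t\le1/\varepsilon$.
\end{lemma}

\begin{proof}
Here $e^I\ge2$, so \eqref{eq:q} applies. It gives $\vartheta<1/2$, which forces $I<\log\tau$. Let $z=I+\rho W-\log\tau$, and note that $z>0$ implies $W>0$. With $a=\max(d/2,1)$, we claim that
\begin{equation}\label{eq:over}
\E[e^{z/2};z>0]\le2^a\,\pr(z>0).
\end{equation}
Given $G_2$, we have $z=\rho(G_1-g)$ for some $g\ge0$. Conditionally on $G_1>g$, the density of $G_1-g$ is proportional to $(g+x)^{d/2-1}e^{-x}$. Its ratio to the $\s{Gamma}(a,1)$ density is nonincreasing in $x$. The overshoot is therefore stochastically dominated by $\s{Gamma}(a,1)$, whose moment generating function at $1/2$ is $2^a$. This proves \eqref{eq:over}.

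The kernel $M_0$ is symmetric, so $p_t(M_0)$ is the squared $L^2(Q)$ norm of the kernel of its $t$th operator power. That kernel is at most $3\tau$, since the marginals of $M_0$ are at most $1$. It is also at most $L_{\rho^t}$, the $t$th operator power of $L_\rho$. Put $\delta=I(\rho)-I(\rho^t)\ge0$. By the symmetry of $W$,
\begin{align*}
p_t(M_0)&\le\E_Q\big[L_{\rho^t}\min(L_{\rho^t},3\tau)\big]\le3\tau\,\E\min\big(1,e^{I(\rho^t)+\rho^tW}/\tau\big)\\
&\le6\tau\,\E\big[\min(1,e^{z-\delta});W\ge0\big]\le6\tau e^{-\delta/2}\,\E\big[\min(e^z,e^{z/2});W\ge0\big].
\end{align*}
By \eqref{eq:over}, the last expectation is at most $2^a\vartheta\le2\cdot2^{d/2}\cdot16(1-\beta)$. For $t\le1/\varepsilon$ we have $1-\rho^{2t}\ge t\varepsilon/2$, so $e^{-\delta/2}\le(2/t)^{d/4}$. The lemma follows, since $\alpha\tau=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:G}]
By Theorems~\ref{th:UB} and~\ref{th:LB}, it suffices to prove that $\sV\lesssim\sE$. Theorem~\ref{th:LB} does this if $\rho^2\le3/4$, and Lemma~\ref{lem:M0} does it if $1-\beta\ge1/200$.

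In the remaining case, take $M=M_0$ in \eqref{eq:ct}. Lemma~\ref{lem:M0} and \eqref{eq:gap} give $\alpha c_t\le8\sH(\frac{1+\rho}2)^{t-1}$ for every $t$. We use this bound for $t<8$ and for $t>1/\varepsilon$, and Lemma~\ref{lem:decay} for the other values of $t$. Then
\[
\Gamma(M_0)\le\sum_{t\ge1}\frac{\alpha c_t}t\lesssim\sH+\sH\sum_{t\ge8}t^{-5/4}+\sH\,\frac{2\varepsilon}{1-\rho}\lesssim\sH.
\]
Hence $\sV\le4\sE+\Gamma(M_0)\lesssim\sE$. The statement about $\sR^\star$ follows from \eqref{eq:RB}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:low}]
We estimate $\sE$ in three cases.

Let $\rho^2\le3/4$. Both displayed expressions are then of order $\alpha\rho^2$, because $u<1$ forces $\tau\le2^d$ and $u\ge2^{-d}$. The bound $\sE\lesssim_d\alpha\rho^2$ is \eqref{eq:chi}. Conversely, Cauchy--Schwarz gives $\Delta\ge(\E_Q|L-1|)^2/(\tau+1)$. The event that the first coordinates of $X$ and $Y$ have the same sign shows that $\E_Q|L-1|\ge\frac2\pi\arcsin\rho$. So $\sE\gtrsim\alpha\rho^2$.

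Let $\rho^2>3/4$ and $u\ge1$. Note that $u=\tau e^{-I}$. The event $W\le0$ gives $\beta\ge1/4$, so $\sE\asymp k\vartheta$ by \eqref{eq:q}. Averaging the Gamma tail over $G_2$ gives $\pr(W>w)\asymp_d(1+w)^{d/2-1}e^{-w}$ for $w\ge0$. Since $1-\rho\asymp\varepsilon$,
\[
u\vartheta=\frac12+\rho\int_0^{(\log u)/\rho}e^{\rho w}\,\pr(W>w)\dd w\asymp_d\min\{1/\varepsilon,\log(eu)\}^{d/2}.
\]
The claim follows from $k/u=\alpha\varepsilon^{-d/2}$.

Let $\rho^2>3/4$ and $u<1$. Then $\vartheta=1/2$, so $\beta\le31/32$. The event $W\le0$ gives $\beta\ge u/4$. The inequality $\tau+L\ge2\sqrt{\tau L}$ gives $\beta\le\sqrt u\,\E e^{-\rho W/2}\le(4/3)^{d/2}\sqrt u$. These three bounds give $\log(1/\beta)\asymp_d\log(e/u)$.

For the threshold, write $\varepsilon=y\alpha^{2/d}$, so that $u=ky^{d/2}$. If $u<1$, then $\varepsilon=o(\varepsilon^\star)$ and $\sB\to\infty$. If $u\ge1$, then
\[
\sB\asymp_d\rho^2\min\left\{\frac{\alpha^{2/d}}{\varepsilon^2},\ \frac{\log(eky^{d/2})}y\right\}^{d/2}.
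\]
The second entry tends to infinity if and only if $y=o(\log k)$, and it stays bounded away from zero if and only if $y=O(\log k)$. Finally, $\varepsilon=O(\varepsilon^\star)$ implies $\rho^2\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
For every fixed real $s$,
\[
\log\E_PL^s=sI-\frac d2\log(1-s^2\rho^2)=\Big(\frac\gamma2(s+s^2)+o(1)\Big)\log N.
\]
By the G\"artner--Ellis theorem, $\log L/\log N$ satisfies under $P$ a large deviation principle with speed $\log N$ and rate function $(x-\gamma/2)^2/(2\gamma)$. By \eqref{eq:q}, $\sH\asymp k\,\E_P\min(1,L/\tau)$, where $\tau=N^{1-b+o(1)}$. Varadhan's lemma gives
\[
\frac{\log\sH}{\log N}\to b+\sup_x\left\{\min(0,x-1+b)-\frac{(x-\gamma/2)^2}{2\gamma}\right\}=\psi.
\]
In the three ranges of $\gamma$, the supremum is attained at $3\gamma/2$, $1-b$ and $\gamma/2$, respectively. Since $\beta\ge e^{-I}/2$, we have $\sH\le\sE\le\sH(1+\log(1/\beta))=O(\sH\log N)$. Thus $\sB=N^{\psi+o(1)}$.

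Solving $\psi=0$ shows that $\psi<0$ for $\gamma<\gamma^\star$, and that $\psi>0$ for $\gamma>\gamma^\star$ when $b>0$. If $b=0$ and $\gamma>\gamma^\star=2$, then $L/\tau\to\infty$ in $P$-probability, so $\beta\to0$ and again $\sE\to\infty$.
\end{proof}

\section{Conclusions}

The exponent of the minimax risk has the order of $\sV$ for every law of a matched pair with a density, and the order of the explicit quantity $\sE$ for Gaussian databases. These statements hold for all database sizes and all overlaps, and the conditions for weak and strong detection follow from them. Our bounds do not identify the leading constant of the exponent. It also remains open whether a polynomial-time test attains the order $\sV$ for those non-Gaussian laws where $\sV$ is much larger than $\sE$.

\end{document}
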